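# Likelihood-free testing with many simulators: Adaptive elimination attains the minimax simulation budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study likelihood-free testing among $M$ hypotheses on a large alphabet. A learner holds $m$ real observations and must decide which of $M$ black-box simulators generated them. It may choose which simulator to call after seeing earlier outputs. We determine the minimax number of calls up to universal constants, jointly in $M$, $m$, the alphabet size, the separation and the error probability. Depending on the regime, this number grows as $M^{1/2}$, $M^{2/3}$ or $M$. Every allocation fixed in advance costs at least order $M$ times the budget of the binary problem, so adaptivity can save a factor of $\sqrt M$. Two rounds of simulation achieve this saving up to one logarithmic factor. The two-round algorithm needs no separation between the simulators, and returns a confidence set of prescribed total variation radius. The optimal budget itself is attained in $O(\log\log M)$ rounds.

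## 1 Introduction

In *likelihood-free inference*, a model can be simulated but its likelihood cannot be evaluated [1]. Simulation is often the main expense. Many methods therefore work in rounds, and direct later simulations to the models that still agree with the data [2, 3]. This raises two statistical questions: how many simulations can such feedback save, and how many rounds does the saving take?

Gerber and Polyanskiy [4] developed a minimax theory for the case of two simulators, called *likelihood-free hypothesis testing* (LFHT). They found a trade-off between real and simulated samples, which Gerber, Han and Polyanskiy [5] made sharp at every confidence level. With two simulators, adaptive allocation can save at most a factor of two. The questions above thus concern $M>2$ simulators, and the dependence on $M$ is Open Problem 1 of [4]. We determine this dependence for the total simulation budget, over the class of all distributions on $k$ symbols.

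**Contributions.**

- We give a two-round elimination algorithm for an arbitrary family of simulators that contains the truth. Its output includes every correct simulator and excludes every simulator that is $\varepsilon$-far from the truth. Its budget is optimal up to a factor $O(\log M)$, and up to a constant when the error probability is at most $1/M$.
- For separated families, we remove the logarithmic factor with $O(\log\log M)$ further rounds.
- We prove a matching lower bound for all adaptive procedures.
- We show that fixed allocations are polynomially worse. For example, take $m=\sqrt k$, $M\le\sqrt k$, and constant separation and confidence. The optimal budget is $\Theta(\sqrt M\,k^{3/4})$, whereas every fixed allocation needs $\Omega(Mk^{3/4})$.

**Paper outline.** Section 2 defines the problem and the budget function. Section 3 introduces the two quantities that govern elimination. Section 4 presents the algorithms and their guarantees (Theorems 1 and 2). Section 5 gives the lower bounds (Theorem 3 and Corollary 1), and Section 6 lists remaining questions. Related work and all proofs are in the appendices.

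## 2 Problem setting

**Likelihood-free testing with a simulation budget.** Let $p_1,\dots,p_M$ be unknown distributions on $[k]$, with $M\ge2$, and let $q=p_J$ for an unknown $J\in[M]$. The learner receives $m$ i.i.d. *real* observations from $q$. A *call* to simulator $j$ returns a fresh observation from $p_j$. A procedure with *budget* $N$ makes at most $N$ calls, each chosen from everything observed so far. It uses $R$ *rounds* if the calls are submitted in $R$ batches. It has a *fixed design* if the number of calls to each simulator is set before any data are seen.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/20]$, and write $L:=\log(1/\delta)$. We consider two goals, each to be met with probability at least $1-\delta$.

- *Identification.* Given that $d_{\rm TV}(p_i,p_j)\ge\varepsilon$ for all $i\ne j$, output $J$.
- *Confidence set.* With no separation assumed, output a set that contains every $j$ with $p_j=q$ and no $j$ with $d_{\rm TV}(p_j,q)\ge\varepsilon$.

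A solution to the second problem solves the first.

**The budget function.** For $\lambda\ge1$ put $\Gamma:=k\sqrt\lambda/\varepsilon^2$ and

$$
\Phi(M,\lambda):=M\left(\frac{\lambda+\sqrt{k\lambda}}{\varepsilon^2}+\frac{k\lambda}{m\varepsilon^4}\right)+\Gamma\sqrt{\frac Mm}+\min\left\{(M\Gamma)^{2/3},\ \frac{M\Gamma}{\sqrt m}\right\}. \tag{1}
$$

We will show that the minimax budget for identification is of order $\Phi(M,L)$. In terms of the average allocation $n=N/M$, the condition $N\gtrsim\Phi(M,\lambda)$ is equivalent to

$$
n\gtrsim\frac{\lambda}{\varepsilon^2},\qquad n(n\wedge m)\gtrsim\frac{k\lambda}{\varepsilon^4}\,\alpha,\qquad\text{where }\ \alpha:=1+\frac{k}{Mn+m} \tag{2}
$$

(see Appendix B). For $M=2$ this is the binary region of [4, 5]. The saving from adaptivity appears in $\alpha$, whose denominator contains the whole budget $Mn$.

## 3 The collision–deficit balance and the refutation test

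Heavy symbols of $q$ add noise to every comparison with the real data. They also expose any simulator that fails to produce them. To measure these two effects, define for $n>0$ and a set of symbols $A$

$$
W_n(A):=\sum_{x\in A}q(x)\Big(q(x)\wedge\frac1n\Big).
$$

The *collision mass* $W_n$ is this sum over the whole alphabet. The *deficit* of simulator $j$ is

$$
D_n(j):=W_n\big(\{x:\ p_j(x)\le q(x)/2\}\big).
$$

Both are nonincreasing in $n$. Also, $W_n\le1\wedge(1/n)$, and $W_{\gamma n}\le W_n/\gamma$ for $\gamma\in(0,1]$.

**The refutation test.** The test has parameters $(n,\ell,z)$ with $\ell\le n$. For each simulator $j$ under consideration, draw count vectors $X_j\sim{\rm Poi}(np_j)$ and $Y_j\sim{\rm Poi}(\ell p_j)$. Draw $Z\sim{\rm Poi}(\ell q)$ from the real data. For $i\ne j$, let $f:={\rm sgn}(X_i-X_j)$, with ${\rm sgn}(0)=0$, and set

$$
T:=\sum_xf(x)\big(Z(x)-Y_j(x)\big),\qquad U:=\sum_xf(x)^2\big(Z(x)+Y_j(x)\big).
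$$

We say that $i$ *refutes* $j$ if $T>\sqrt{2zU}$. This is a self-normalized classifier-accuracy test, in the sense of [5].

**Lemma 1 (Refutation).** *Suppose that the alphabet has at most $15k$ symbols. There is a universal $c>0$ such that the following hold.*

*(a) If $p_j=q$, then $i$ refutes $j$ with probability at most $e^{-z}$.*

*(b) If $p_i=q$ and $d_{\rm TV}(p_j,q)\ge\varepsilon$, then $i$ fails to refute $j$ with probability at most*
$$
\exp\left(z-c\min\left\{\ell\varepsilon^2,\ \frac{n\ell\varepsilon^4}{k(1+kW_n)}\right\}\right).
$$

*(c) If $p_i=q$, then $i$ fails to refute $j$ with probability at most $\exp\big(z-c\,n\ell\,D_n(j)^2/W_n\big)$.*

**Refining the alphabet.** Collision mass can be reduced by the splitting operation of Diakonikolas and Kane [6]. To *refine with $(w,K)$*, draw counts $\xi\sim{\rm Poi}(Kw)$ from a distribution $w$, and replace each symbol $x$ by $1+\xi(x)$ copies. Every later observation of $x$, real or simulated, is sent to a uniformly random copy.

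Refinement preserves total variation distances and the ratios $p_j/q$. It never increases $W_n(A)$, where $A$ is identified with the set of its copies. From now on, $q$, $p_j$, $W_n$ and $D_n$ refer to the current alphabet.

**Lemma 2 (Refinement).** *Let $A:=\{x:w(x)\ge q(x)/16\}$, and let $n,z>0$. After refining with $(w,K)$, with probability at least $1-e^{-z}$,*
$$
W_n(A)\le 288\,(1+z/n)/K.
$$

The ideal choice is $w=q$, but real data are scarce. We also use the mixture $w_S:=|S|^{-1}\sum_{j\in S}p_j$ of the surviving simulators. Collision mass that this mixture misses shows up as a deficit.

**Lemma 3 (Collision–deficit balance).** *Let $S\neq\emptyset$ and $A:=\{x:w_S(x)\ge q(x)/16\}$. At least $3|S|/4$ of the indices $j\in S$ satisfy $D_n(j)\ge W_n(A^c)/2$.*

Thus either the pooled simulations remove the collision mass, or most survivors can be refuted cheaply by Lemma 1(c). The learner does not need to know which case holds.

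## 4 Elimination algorithms and budget upper bounds

The algorithms take nominal sizes $n$ and $m$. They consume $O(Mn)$ calls and $O(m)$ real observations. Every step uses observations that no earlier step has used.

---

**Algorithm 1: Two-round elimination**

*Input:* $M,k,n,m,\delta$. Set $\ell=n\wedge m$, $z=\log(8M^2/\delta)$ and $S=[M]$.

1. Refine with $(q,\,k\wedge m)$, using real data.
2. *First round.* Call every simulator $\lceil21n\rceil$ times. For $r=\lceil\log_2k\rceil,\dots,2,1$, with $\gamma=2^{-r}$:
   - run the refutation test on $S$ with parameters $(\gamma n,\gamma\ell,z+r)$, and remove from $S$ every index that is refuted by some other index;
   - refine with $\big(w_S,\ \gamma\,(k\wedge|S|n)\big)$.
3. *Second round.* Run the refutation test on $S$ with parameters $(Mn/|S|,\ \ell,\ z)$. Return the unrefuted indices.

---

**Description of Algorithm 1.** All passes of step 2 work on the same batch, so they require no feedback to the simulators. Each pass removes the simulators with a large deficit. The remaining ones then cover most of the collision mass, and pooling them reduces it. Early passes face a large collision mass, and so need only a small share of the batch.

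**Sample allocation in the second round.** Suppose that $s$ simulators survive the first round. We will show that the collision mass is then $O\big(1/k+1/(sn+m)\big)$. A small $s$ permits a collision mass up to order $M/s$ times $\alpha/k$. It also gives each survivor $M/s$ times more calls. These factors cancel in Lemma 1(b), so the second round succeeds for every value of $s$.

**Theorem 1.** *There is a universal $C$ such that, if*
$$
m\ge C\,\frac{\log(M/\delta)}{\varepsilon^2}\qquad\text{and}\qquad N\ge C\,\Phi\big(M,\log(M/\delta)\big),
$$
*then the confidence set problem can be solved with budget $N$ in two rounds.*

**Removing the logarithm.** Let $\rho:=\log(M/\delta)/L$. The budget in Theorem 1 exceeds $\Phi(M,L)$ by a factor $O(\rho)$, because of union bounds over the simulators. For identification, we can first reduce the number of candidates by the factor $\rho$. For this it suffices that $J$ wins most of its comparisons. Say that $i$ *beats* $j$ if $i$ refutes $j$ and $j$ does not refute $i$.

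---

**Algorithm 2: Multiple-round elimination**

*Input:* $M,k,n,m,\delta$. Set $S=[M]$.

1. Refine with $(q,\,k\wedge m)$, using real data.
2. For $r=1,2,\dots$, as long as $|S|>24\vee(M/\rho)$:
   - set $\gamma_r=\frac1{r(r+1)}$, $\ n_r=\gamma_r(4/3)^{r-1}n$, $\ \ell_r=n_r\wedge\gamma_rm$ and $z_r=L+r+6$;
   - refine with $(w_S,K_r)$, where $K_r=\gamma_r(k\wedge Mn)$;
   - run the refutation test on $S$ with parameters $(n_r,\ell_r,z_r)$, and keep the indices that beat at least $2|S|/3$ others.
3. If one index remains, return it. Otherwise run Algorithm 1 on $S$ and the unrefined alphabet, with inputs $|S|,\,k,\,Mn/|S|,\,m,\,\delta/2$, and return an element of its output.

---

**Theorem 2.** *There is a universal $C$ such that, if*
$$
m\ge C\,\frac{\log(M/\delta)}{\varepsilon^2}\qquad\text{and}\qquad N\ge C\,\Phi(M,L),
$$
*then identification is possible with budget $N$ in at most $2+\lceil\log_{4/3}\rho\rceil$ rounds.*

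## 5 Minimax budget lower bounds

**A shared hidden set.** In the hard instances, all simulators share a random set of heavy symbols. Every call reveals something about this set, so the information gained from different simulators does not add up as it does in a bandit problem. We handle this by generating the heavy outputs of all simulators but one from a single stream. However the learner divides its calls, it reads only $O(N)$ of that stream.

**Theorem 3.** *There are universal $c,C>0$ such that the following holds for $\varepsilon\le1/32$ and $k\ge C\log M$. If some adaptive procedure solves identification with $m$ real observations and budget $N$, then*
$$
m\ge c\,\frac{\log(M/\delta)}{\varepsilon^2}\qquad\text{and}\qquad N\ge c\,\Phi(M,L).
$$

In this range, Theorems 2 and 3 determine the feasible pairs $(m,N)$ up to universal constants.

**Fixed designs.** Without feedback, any pair of simulators might be the difficult one.

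**Corollary 1.** *Under the assumptions of Theorem 3, with $c$ and $C$ adjusted, every fixed design that solves identification has $N\ge c\,M\,\Phi(2,L)$.*

**Example 1.** Let $\varepsilon$ and $\delta$ be small constants, and let $M\le\sqrt k$.

| Real observations | Optimal adaptive budget | Any fixed design |
|---|---|---|
| $m=k^{1/2}$ | $\Theta(M^{1/2}k^{3/4})$ | $\Omega(Mk^{3/4})$ |
| $m=k^{2/3}$ | $\Theta(M^{2/3}k^{2/3})$ | $\Omega(Mk^{2/3})$ |
| $m=k$ | $\Theta(Mk^{1/2})$ | $\Omega(Mk^{1/2})$ |

In the first two rows, for large $M$, the average simulator receives far fewer calls than a single worst-case binary test requires.

The part of (1) that is linear in $M$ is necessary even when all probabilities are at most $2/k$, as the proof of Theorem 3 shows. For such distributions, pairwise tests from [5] attain that part up to a factor $O(\log M)$. The polynomial benefit of adaptivity therefore comes from heavy symbols.

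## 6 Future research

We have not determined whether the factor $\rho$ is needed for two rounds, or for confidence sets. Our analysis also uses the exact equality $q=p_J$, and it would be useful to know how much misspecification the sublinear budgets tolerate. Further directions are simulators with unequal costs, and continuous families in which nearby parameters produce similar data.

## Appendices

**Organization of the appendix.** Appendix A discusses earlier work, and Appendix B fixes notation. Appendix C proves Lemmas 1–3. Appendices D and E prove Theorems 1 and 2. Appendix F proves the lower bounds.

## A Related work

Testing with hypotheses that are known only through samples goes back to Ziv [7] and Gutman [8], who worked on a fixed alphabet. Huang and Meyn [9] found a trade-off between real and simulated samples for bounded distributions on a large alphabet. The minimax binary region is due to [4, 5]. Applying an optimal binary test to all pairs gives the budget $O\big(M\Phi(2,\log(M/\delta))\big)$.

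Kumar, Pote and Scarlett [10] study LFHT with unequal sample sizes, and also give an extension to more than two hypotheses. Corollary 1 applies to any sample sizes prescribed in advance, equal or not. The same authors [11] study clustering of many distributions that take only two distinct values. In our problem all $M$ distributions may differ, and the real sample is limited.

Several of our tools come from earlier work.

- Classifying symbols by comparing two empirical counts is from [5]. The bound on $\mathbb Ef$ in (3) below is essentially part of their Proposition 4, and we include a short proof.
- Symbol splitting is from [6].
- Discarding a constant fraction of candidates per round, to avoid a union bound, is the median elimination idea of Even-Dar, Mannor and Mansour [12].
- Cohen, Meir and Weinberger [13] repeatedly discard sources that differ from a target and pass their budget to the retained sources, for Gaussian mean estimation. Our allocation rule has this form. Here the retained sources also serve to reduce the noise of later tests.
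- The hard instances combine the perturbations of Paninski [14] with hidden heavy symbols, as in lower bounds for closeness testing and LFHT [4, 6]. A truncated change of measure for adaptive sampling appears in Simchowitz, Jamieson and Recht [15].

## B Notation conventions

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\gtrsim$ hides such a constant. The binary relative entropy is ${\rm kl}$. A vector with law ${\rm Poi}(np)$ has independent ${\rm Poi}(np(x))$ entries. It is obtained by counting a ${\rm Poi}(n)$ number of draws from $p$. To draw from ${\rm Poi}(Kw_S)$, we take a ${\rm Poi}(K/|S|)$ number of draws from each $j\in S$.

**Equivalence of (1) and (2).** Up to constants, the second condition in (2) is the conjunction of
$$
n^2\gtrsim\frac{k\lambda}{\varepsilon^4},\qquad nm\gtrsim\frac{k\lambda}{\varepsilon^4},\qquad n^2(N+m)\gtrsim\Gamma^2,\qquad nm(N+m)\gtrsim\Gamma^2 .
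$$
The first two, together with $n\gtrsim\lambda/\varepsilon^2$, give the first term of (1). The third gives the last term. Given the third, the fourth is equivalent to $nmN\gtrsim\Gamma^2$. This is clear if $N\ge m$, and if $N<m$ then $nmN\ge n^2(N+m)/2$. Finally, $nmN\gtrsim\Gamma^2$ means $N\gtrsim\Gamma\sqrt{M/m}$.

## C Proofs for Section 3

### C.1 Proof of Lemma 1

For (a), condition on $f$ and on $Z+Y_j$. Each counted observation belongs to $Z$ or to $Y_j$ independently with probability $1/2$. Hence $T$ is a sum of $U$ independent signs, and Hoeffding's inequality applies.

For (b) and (c), write $p=p_j$ and assume $p_i=q$.

**Step 1: one symbol.** Let $X\sim{\rm Poi}(u)$ and $X'\sim{\rm Poi}(v)$ be independent, with $u\ge v$ and $u>0$. Put
$$
f={\rm sgn}(X-X'),\qquad \sigma=u+v,\qquad \Delta=u-v,\qquad \kappa=1\wedge\frac{\Delta}{\sqrt{1+\sigma}} .
$$
We claim that
$$
\mathbb P(f\ne0)\le1\wedge\sigma,\qquad \mathbb P(f\ne1)\le e^{-\Delta^2/(2\sigma)},\qquad \mathbb Ef\ge c\kappa. \tag{3}
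$$
The first bound is immediate. The second follows from the Chernoff bound $\mathbb P(X\le X')\le e^{-(\sqrt u-\sqrt v)^2}$.

For the third, hold $\sigma$ fixed and differentiate in $\Delta$:
$$
\partial_\Delta\mathbb Ef=\tfrac12\mathbb P(X-X'\in\{-1,0\})+\tfrac12\mathbb P(X-X'\in\{0,1\})\ge\mathbb P(X=X').
$$
Let $P$ be the ${\rm Poi}(\sqrt{uv})$ law. Then $\mathbb P(X=X')=e^{-(\sqrt u-\sqrt v)^2}\sum_yP(y)^2$. By Chebyshev's inequality, $P$ puts mass at least $3/4$ on at most $3\sqrt{1+\sigma}$ integers. So the sum is at least $3/(16\sqrt{1+\sigma})$. When $\Delta\le\sqrt{1+\sigma}$, we also have $(\sqrt u-\sqrt v)^2\le\sigma\wedge(\Delta^2/\sigma)\le2$. Since $\mathbb Ef$ vanishes at $\Delta=0$ and is nondecreasing, integration proves the claim.

Next, let $\theta\in(0,1]$ and $t\in(0,1/3]$, and put $a=\theta t\Delta$ and $b=3\theta t^2\sigma$. We claim that
$$
\log\mathbb E\,e^{-af+bf^2}\le-c\,a\kappa+7b\,(1\wedge\sigma). \tag{4}
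$$
If $\sigma\le1$, then $a,b\le1/3$ and $a^2\le b/3$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then bounds the left side by $-a\mathbb Ef+3b\sigma$.

If $\sigma>1$, it suffices to show $\log\mathbb Ee^{-af}\le-ca\kappa+6b$. Put $\psi=\Delta^2/(2\sigma)$. There are three cases.

- If $\psi\le16$, Hoeffding's lemma gives the bound $-a\mathbb Ef+a^2/2$, and $a^2/2\le6b$.
- If $\psi>16$ and $a\le\psi/4$, then (3) gives $\mathbb Ee^{-af}\le e^{-a}(1+2ae^{2a-\psi})\le e^{-a/2}$.
- If $a>\psi/4$, then $\Delta<8t\sigma$, so $a\le3b$. Hence $\log\mathbb Ee^{-af}\le a\le-a+6b$.

This proves (4).

**Step 2: all symbols.** Let $\sigma_x$ and $\kappa_x$ be the quantities above for $\{u,v\}=\{nq(x),np(x)\}$, and define
$$
G:=\sum_x|q(x)-p(x)|\,\kappa_x,\qquad V:=\sum_x\big(p(x)+q(x)\big)(1\wedge\sigma_x).
$$
For $t\le1/3$ we have $e^{\pm t+t^2/2}-1\le\pm t+3t^2$. The Poisson moment generating function therefore gives
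$$
\mathbb E\big[e^{-tT+t^2U/2}\,\big|\,f\big]\le\prod_x\exp\Big(-\ell t\,(q-p)(x)f(x)+3\ell t^2(p+q)(x)f(x)^2\Big).
$$
The variables $f(x)$ are independent. Apply (4) with $\theta=\ell/n$ to each factor, replacing $f(x)$ by $-f(x)$ when $p(x)>q(x)$. Failure to refute implies $T\le tU/2+z/t$. By Markov's inequality, its probability is at most
$$
\exp\big(z-c\ell tG+21\ell t^2V\big). \tag{5}
$$

If $p(x)>2q(x)$ or $p(x)\le q(x)/2$, then $|q-p|(x)\ge(p+q)(x)/3$ and $\kappa_x\ge(1\wedge\sigma_x)/5$. The term of $G$ at $x$ is then at least $1/15$ of the term of $V$. If $p(x)\le2q(x)$, the term of $V$ is at most $9q(x)(1\wedge nq(x))$. Consequently,
$$
G\ge nD_n(j)/15,\qquad V\le15G+9nW_n .
$$
Take $t$ to be a small constant times $G/(G+nW_n)$. Then (5) is at most $\exp(z-c\ell H)$, where
$$
H:=\frac{G^2}{G+nW_n}.
$$
This expression is increasing in $G$. Since $D_n(j)\le W_n$, part (c) follows.

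**Step 3: separation.** Suppose that $\sum_x|q-p|(x)\ge2\varepsilon$. If the symbols with $\kappa_x=1$ contribute at least $\varepsilon$ to this sum, then $G\ge\varepsilon$. As $nW_n\le1$, we get $H\ge\varepsilon^2/2$. Otherwise, Cauchy–Schwarz on the remaining symbols gives
$$
G\ge\frac{n\varepsilon^2}{\sum_x\sqrt{1+\sigma_x}}\ge\frac{n\varepsilon^2}{\sqrt{15k(15k+2n)}} .
$$
If $n\ge k$, then $G+nW_n\le3$ yields $H\ge cn\varepsilon^4/k$. If $n<k$, substituting the lower bound $G\ge cn\varepsilon^2/k$ yields $H\ge cn\varepsilon^4/(k(1+kW_n))$. This proves (b). ∎

### C.2 Proof of Lemma 2

In this proof $q$ denotes the distribution before refinement. For $x\in A$ with $q(x)>0$, put
$$
\mu_x=Kq(x)/16,\qquad y_x=q(x)\big(q(x)\wedge1/n\big),\qquad I_x=\mathbf 1\{\xi(x)<\mu_x/2\}.
$$
Since $\mathbb E\xi(x)\ge\mu_x$, we have $\mathbb EI_x\le e^{-\mu_x/8}$. After refinement, the copies of $x$ contribute
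$$
q(x)\Big(\frac{q(x)}{1+\xi(x)}\wedge\frac1n\Big)\le\frac{32q(x)}K+y_xI_x .
$$
Let $t=nK/256$, so that $ty_x\le\mu_x/16$. Then
$$
\mathbb Ee^{ty_xI_x}\le1+ty_xe^{ty_x-\mu_x/8}\le1+tq(x)^2e^{-\mu_x/16}\le1+\frac{16tq(x)^2}{\mu_x}=1+nq(x).
$$
By independence, $\mathbb E\exp(t\sum_xy_xI_x)\le e^n$. Hence $\sum_xy_xI_x\le(n+z)/t$ with probability at least $1-e^{-z}$. Adding $32/K$ gives the claim. ∎

### C.3 Proof of Lemma 3

For $x\notin A$, at most $|S|/8$ indices in $S$ have $p_j(x)>q(x)/2$. So the average of $W_n(A^c\cap\{p_j>q/2\})$ over $j\in S$ is at most $W_n(A^c)/8$. This quantity exceeds $W_n(A^c)/2$ for at most $|S|/4$ indices. Every other index has $D_n(j)\ge W_n(A^c)/2$. ∎

## D Proof of Theorem 1 (two rounds)

**Conventions for both algorithms.** It suffices to analyze the algorithms when the nominal sizes satisfy (2) and $m\gtrsim\log(M/\delta)/\varepsilon^2$, with a large implied constant $C_0$. The theorems then follow by dividing the available $N$ and $m$ by a universal constant. In this appendix $\lambda=\log(M/\delta)$, and in Appendix E $\lambda=L$.

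We may assume $k\ge\lambda$. Otherwise, add null symbols until $k=\lceil\lambda\rceil$. Then $\alpha\le2$ and $n(n\wedge m)\ge C_0^2\lambda^2/\varepsilon^4$, so (2) still holds.

We analyze the algorithms as if fresh observations never ran out. Suppose that some counts are conditionally Poisson given the past, and that their means sum to at most $\mu$. Their total $\Sigma$ satisfies $\mathbb Ee^{\Sigma}\le e^{2\mu}$, and so
$$
\mathbb P(\Sigma>7\mu)\le e^{-5\mu}. \tag{6}
$$
An algorithm stops with an arbitrary output if such an overflow occurs, or if $S$ becomes empty. This makes its budget deterministic.

In Algorithm 1, we apply (6) to:

- the first-round demand on each simulator, with $\mu=3n$;
- the second-round calls, with $\mu=2Mn$;
- the real observations, with $\mu=3m$;
- the symbols added by refinement, with $\mu=2k$.

The total overflow probability is at most $(M+3)e^{-5\lambda}\le\delta/2$. Without overflow, the alphabet has at most $15k$ symbols. Note also that $z\le3\lambda\le n$.

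**Correct simulators survive.** By Lemma 1(a), pass $r$ removes some $j$ with $p_j=q$ with probability at most $M^2e^{-z-r}$. For the second round, the bound is $M^2e^{-z}$. Outside these events, all such $j$ remain in $S$, and in particular $J$ does.

**The first round.** Put $K(S):=k\wedge|S|n$ and $B:=10^4$. We show by downward induction that, at the start of pass $r$,
$$
W_n\le\overline W:=B\,16^r/K(S). \tag{7}
$$
Here $r=0$ stands for the end of the first round. At the first pass, (7) holds because $W_n\le1$ and $16^r\ge k$.

Assume (7) for some $r\ge1$, and condition on the past. Suppose that $j\in S$ has $D_n(j)\ge\overline W/64$. We have $D_{\gamma n}(j)\ge D_n(j)$ and $W_{\gamma n}\le\overline W/\gamma$. The term subtracted in the exponent of Lemma 1(c) is therefore at least
$$
c\,\gamma^3n\ell\,\overline W\ \ge\ c\,2^r\,n\ell/k\ \ge\ cC_0\,2^r\lambda\ \ge\ 2(z+r).
$$
So $J$ refutes every such $j$, except with probability $Me^{-z-r}$.

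Let $S'$ be the new set of survivors, and let $A=\{w_{S'}\ge q/16\}$. Every deficit in $S'$ is below $\overline W/64$, so Lemma 3 gives
$$
W_n(A^c)\le\frac{\overline W}{32}\le\frac{B\,16^r}{32K(S')} .
$$
The refinement that follows preserves this bound. By Lemma 2, except with probability $e^{-z-r}$, it also gives
$$
W_n(A)\le\frac{288\,(2+r)\,2^r}{K(S')}\le\frac{B\,16^r}{32K(S')} .
$$
Adding the two bounds proves (7) for $r-1$.

**The second round.** By Lemma 2 with $w=q$, step 1 gives $W_n\le576/(k\wedge m)$, except with probability $e^{-z}$. Let $s=|S|$ at the end of the first round, and let $n'=Mn/s\ge n$. Combining this bound with (7) at $r=0$,
$$
1+kW_{n'}\le1+kW_n\le C\Big(1+\frac{k}{sn+m}\Big)\le C\,\frac Ms\,\alpha .
$$
It follows that
$$
\frac{n'\ell\varepsilon^4}{k(1+kW_{n'})}\ge\frac{n\ell\varepsilon^4}{Ck\alpha}\ge\frac{C_0\lambda}{C},\qquad \ell\varepsilon^2\ge C_0\lambda .
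$$
By Lemma 1(b), $J$ refutes every survivor that is $\varepsilon$-far from $q$, except with probability $Me^{-z}$.

The failure probabilities other than overflow sum to at most
$$
(M^2+M+1)\sum_{r\ge0}e^{-z-r}\le4M^2e^{-z}=\delta/2. \qquad∎
$$

## E Proof of Theorem 2 (multiple rounds)

**Rounds and budget.** Among $s$ indices there are at most $s^2/2$ wins, so at most $3s/4$ indices have $2s/3$ wins or more. Thus $|S|\le M(3/4)^{r-1}$ at the start of round $r$, and this round is run only if $(4/3)^{r-1}<\rho$. All calls of a round can be submitted together, since refinement only post-processes their outputs. This gives the stated number of rounds.

The calls in round $r$ have mean $|S|(n_r+\ell_r)+K_r\le3\gamma_rMn$, and $\sum_r\gamma_r=1$. We apply (6) to the calls, the real observations and the added symbols of steps 1–2, with $\mu=3Mn$, $2m$ and $2k$. The overflow probability is at most $3\delta^5$.

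Put $g_r:=\gamma_r^3(4/3)^{r-1}$. In every round that is run, (2) and $m\ge C_0\rho L/\varepsilon^2$ imply
$$
\min\Big\{\ell_r\varepsilon^2,\ \frac{\gamma_rn_r\ell_r\varepsilon^4}{k\alpha}\Big\}\ge C_0\,g_rL\ge cC_0\,z_r. \tag{8}
$$
The last step uses $\inf_{r\ge1}g_r/r>0$. In particular, $n_r\ge z_r$.

**The index $J$ survives.** By Lemma 2, step 1 gives $W_n\le576/(k\wedge m)$, except with probability $e^{-6}\delta$. Assume this bound, and suppose that $J\in S$ at the start of round $r$. Put $s=|S|$ and $A=\{w_S\ge q/16\}$.

After the refinement in round $r$, except with probability $e^{-z_r}$,
$$
W_{n_r}(A)\le\frac{576}{K_r},\qquad W_{n_r}\le\frac{576}{\gamma_r(k\wedge m)} .
$$
The first bound is Lemma 2, and the second follows from $n_r\ge\gamma_rn$. There are two cases.

- If $W_{n_r}\le1152/K_r$, then $1+kW_{n_r}\le C\alpha/\gamma_r$. By Lemma 1(b) and (8), $J$ refutes any given $j\ne J$ with probability at least $1-e^{-z_r}$.
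- Otherwise, $W_{n_r}(A^c)\ge W_{n_r}/2$ and $W_{n_r}\ge1/k$. By Lemma 3 on the refined alphabet, at least $3s/4$ indices have $D_{n_r}(j)\ge W_{n_r}/4$. For these indices, $n_r\ell_rD_{n_r}(j)^2/W_{n_r}\ge n_r\ell_r/(16k)$. By Lemma 1(c) and (8), $J$ refutes each with probability at least $1-e^{-z_r}$.

In both cases, Lemma 1(a) shows that there are at least $3s/4-1$ indices, each of which $J$ beats with probability at least $1-2e^{-z_r}$. By Markov's inequality, $J$ fails to beat more than $s/24$ of them with probability at most $48e^{-z_r}$. Otherwise, since $s>24$, it has at least $2s/3$ wins and survives.

Steps 1–2 therefore fail with probability at most $3\delta^5+e^{-6}\delta+49\sum_{r\ge1}e^{-z_r}\le\delta/2$.

**The final call.** At step 3, either $s\le M/\rho$ or $s\le24$. In both cases $\lambda':=\log(2s/\delta)\le3(M/s)L$. The allocation $n'=Mn/s$ satisfies
$$
sn'=Mn,\qquad n'(n'\wedge m)\ge(M/s)\,n(n\wedge m).
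$$
Hence (2) holds for $(s,n',\lambda')$ with constant $C_0/3$, and $m\ge(C_0/3)\lambda'/\varepsilon^2$. For $C_0$ large enough, Appendix D shows that Algorithm 1 returns $\{J\}$ with probability at least $1-\delta/2$. ∎

## F Minimax lower bounds: Proofs for Section 5

By symmetry, identification is impossible with $N=0$, so let $n=N/M>0$. We prove the bound on $m$ and the two inequalities in (2) with $\lambda=L$.

### F.1 The construction

Let $d=\lfloor k/2\rfloor$ and $\eta=16\varepsilon\le1/2$. We may assume $d\ge32\log M$. On the alphabet $[d]\times\{+,-\}$, define for $\omega\in\{\pm1\}^d\cup\{0\}$
$$
u_\omega(x,\pm):=\frac{1\pm\eta\omega_x}{2d},\qquad p_\omega:=\frac{u_\omega+\nu}{1+|\nu|}.
$$
Here $\nu$ is a measure of total mass $|\nu|$, common to all the distributions. We take either $\nu=0$, or
$$
\nu(x,\pm)=\frac{\beta_x}{2h},\qquad \beta_x\ \text{i.i.d. Bernoulli}(\pi),\quad \pi=h/d, \tag{9}
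$$
with $h$ chosen below.

Call a collection of patterns *separated* if any two differ in at least $d/4$ coordinates. If $|\nu|\le3$, separated patterns give distributions at pairwise distance at least $\eta/16=\varepsilon$. Two independent uniform sign patterns fail to be separated with probability at most $e^{-d/8}$. In particular, $M+1$ separated sign patterns exist. We also have ${\rm KL}(u_\omega\|u_{\omega'})\le8\eta^2$.

**Real observations.** Fix $M$ separated patterns and $\nu=0$, and vary only $J$. The simulations then carry no information about $J$. When $J=1$, some $j\ne1$ is output with probability at most $\delta/(M-1)$. When $J=j$, it is output with probability at least $1-\delta$. By data processing,
$$
8m\eta^2\ge{\rm kl}\big(1-\delta,\ \delta/(M-1)\big)\ge c\log(M/\delta).
$$

### F.2 A reduction to non-adaptive observations

We use three priors on the patterns $\omega^0,\dots,\omega^M$, each independent of $\nu$:

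- *fixed:* the patterns are deterministic and separated;
- *cross:* they are independent and uniform on $\{\pm1\}^d$;
- *self:* $\omega^0=0$, and the others are independent and uniform.

Under $\mathbb P_0$, the real data follow $p_{\omega^0}$ and simulator $i$ follows $p_{\omega^i}$. The law $\mathbb P_j$ is the same, except that simulator $j$ follows $p_{\omega^0}$. Thus $J=j$ under $\mathbb P_j$.

Let $\omega$ denote the pattern in use by simulator $j$. Let $O_j$ consist of three conditionally independent count vectors, with laws
$$
{\rm Poi}\big(20n(u_\omega+\nu)\big),\qquad{\rm Poi}\big(20m(u_{\omega^0}+\nu)\big),\qquad{\rm Poi}(20N\nu).
$$

**Lemma 4.** *Suppose that under each $\mathbb P_j$, $j\in[M]$, the simulators are pairwise $\varepsilon$-separated with probability at least $1-2\delta$. If identification is possible, then for some $j$ the laws of $O_j$ under $\mathbb P_0$ and $\mathbb P_j$ satisfy*
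$$
{\rm KL}\big(\mathbb P_0^{O_j}\,\|\,\mathbb P_j^{O_j}\big)\ge cL .
$$

*Proof.* Attach to every observation an exponential waiting time of rate $1+|\nu|$, independently given $\nu$. The procedure does not see these times. Let $\tau_i$ be the total time of the calls to simulator $i$, let $\tau=\sum_{i\in[M]}\tau_i$, and let $\tau_0$ be the total time of the real observations. Then $\mathbb E_0\tau\le N$ and $\mathbb E_0\tau_0\le m$.

Write $\hat J$ for the output, and define
$$
E_j:=\{\hat J\ne j,\ \ \tau_j\le20n,\ \ \tau\le20N,\ \ \tau_0\le20m\}.
$$
By Markov's inequality, the average of $\mathbb P_0(E_j^c)$ over $j$ is at most $1/M+3/20$. Fix $j$ with $\mathbb P_0(E_j)\ge1/3$. Correctness of the procedure gives $\mathbb P_j(E_j)\le3\delta$.

We now realize the observations and their waiting times by conditionally independent marked Poisson processes.

- The real data are the successive arrivals of a process with intensity $u_{\omega^0}+\nu$.
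- The outputs of simulator $j$ are the successive arrivals of a process with intensity $u_\omega+\nu$.
- Each simulator $i\ne j$ has a private process with intensity $u_{\omega^i}$, and all of them share one process with intensity $\nu$. A call to $i$ runs its private process and the shared process until the first arrival in either. It returns that mark, and both processes are paused.

By the memoryless property, this gives the correct joint law under both $\mathbb P_0$ and $\mathbb P_j$.

The event $E_j$ is determined by the process of simulator $j$ up to time $20n$, the real process up to time $20m$, the shared process up to time $20N$, the private processes, and the internal randomness of the procedure. The last two are independent of the first three, and have the same law under $\mathbb P_0$ and $\mathbb P_j$. The three truncated processes have counts $O_j$, and their arrival times are uniform given the counts. Data processing therefore bounds the divergence from below by ${\rm kl}(1/3,3\delta)$. This is at least $cL$ for $\delta\le1/20$. ∎

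For the fixed prior with $\nu=0$, the divergence is at most $160n\eta^2$. Hence $n\ge cL/\varepsilon^2$, which is the first inequality in (2).

If $L>d/16$, the bounds $n,m\ge cL/\varepsilon^2$ give $\alpha\le C$ and $n(n\wedge m)\ge ckL/\varepsilon^4$, and the proof is complete. So assume $L\le d/16$. Random patterns then fail to be separated with probability at most $M^2e^{-d/8}\le\delta$.

For the cross and self priors, the $d$ coordinates of $O_j$ are i.i.d. Let $Q_0$ and $Q_1$ be the laws of one coordinate under $\mathbb P_0$ and $\mathbb P_j$. Write $(X_\pm,Z_\pm,S_\pm)$ for its counts from the three processes, and put $a=10n/d$ and $b=10m/d$. Whenever Lemma 4 applies,
$$
d\cdot{\rm KL}(Q_0\|Q_1)\ge cL. \tag{10}
$$

### F.3 No heavy symbols

Take $\nu=0$. For the self prior, $1+\chi^2(Q_0\|Q_1)=\cosh(2a\eta^2)$. Thus ${\rm KL}(Q_0\|Q_1)\le2a^2\eta^4$.

For the cross prior, put $y=(X_+-X_-)\,{\rm artanh}\,\eta$ and $y'=(Z_+-Z_-)\,{\rm artanh}\,\eta$. Then $dQ_1/dQ_0=1+\tanh y\tanh y'$. Under $Q_0$, the variables $y$ and $y'$ are independent and symmetric. Hence
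$$
{\rm KL}(Q_0\|Q_1)=-\tfrac12\mathbb E\log\big(1-\tanh^2y\,\tanh^2y'\big)\le\mathbb E[\log\cosh y]\;\mathbb E[\tanh^2y'],
$$
where we used convexity of $t\mapsto-\log(1-t\tanh^2y)$ on $[0,1]$.

We have $\mathbb Ey^2\le8a\eta^2+16a^2\eta^4$, and likewise for $y'$ with $b$. Since $\log\cosh y\le y^2\wedge|y|$ and $\tanh^2y'\le y'^2\wedge1$, the two factors are at most $Ca\eta^2$ and $Cb\eta^2$.

Applying (10) to both priors gives
$$
n(n\wedge m)\ge c\,kL/\varepsilon^4. \tag{11}
$$

### F.4 Shared heavy symbols

Set $h=20(N+m)+L$. Since $m\ge cL$, we have $h\le C(N+m)$. If $h>d/2$, then $\alpha\le C$ and (11) suffices. Otherwise use (9). A Chernoff bound gives $\mathbb P(|\nu|>3)\le e^{-h}\le\delta$, so Lemma 4 applies.

Condition on $\beta_x=\beta\in\{0,1\}$, and put
$$
a_\beta=a(1+\beta/\pi),\qquad b_\beta=b(1+\beta/\pi),\qquad\eta_\beta=\eta/(1+\beta/\pi).
$$
Let $R_\beta$ be the product Poisson law with means $a_\beta$ for $X_\pm$, $b_\beta$ for $Z_\pm$, and $10\beta N/h$ for $S_\pm$. All these means are at most $1$. Given also the entries $\omega_x$ and $\omega^0_x$, the counts have density
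$$
(1+\eta_\beta\omega_x)^{X_+}(1-\eta_\beta\omega_x)^{X_-}\,(1+\eta_\beta\omega^0_x)^{Z_+}(1-\eta_\beta\omega^0_x)^{Z_-} \tag{12}
$$
with respect to $R_\beta$.

Let $Q_{i,\beta}$ be the conditional version of $Q_i$, and write $X=X_++X_-$ and $Z=Z_++Z_-$. Expand (12) and average over the signs.

- For the self prior, the two averaged densities differ by the terms of even degree at least two in $\omega_x$. Set $I=\mathbf 1\{X\ge2\}$.
- For the cross prior, they differ by the terms that are odd in both $\omega_x$ and $\omega^0_x$. Set $I=\mathbf 1\{X\ge1,\,Z\ge1\}$.

In both cases, pointwise,
$$
|Q_{0,\beta}-Q_{1,\beta}|\le\eta_\beta^2\,2^{X+Z}\,I\,R_\beta,\qquad Q_1\ge\pi\,2^{-X-Z}R_1 .
$$
Therefore
$$
\chi^2(Q_0\|Q_1)\le\frac2\pi\big(\eta_0^4F_0+\pi^2\eta_1^4F_1\big),\qquad F_\beta:=\sum8^{X+Z}\,I\,\frac{R_\beta^2}{R_1},
$$
where the sum runs over all values of the six counts.

For Poisson laws with means $\mu\le\mu'\le1$, the square of the first probability at $y$, divided by the second, is at most $e\,(\mu^2/\mu')^y/y!$. Put $\bar a_\beta=8a_\beta^2/a_1$ and $\bar b_\beta=8b_\beta^2/b_1$, both of which are at most $8$. Summing the exponential series gives
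$$
F_\beta\le C\bar a_\beta^2\quad\text{(self prior)},\qquad F_\beta\le C\bar a_\beta\bar b_\beta\quad\text{(cross prior)}.
$$
Now $\bar a_0\le8\pi a$ and $\bar a_1\le16a/\pi$, and the same bounds hold for $b$. Also $\eta_0=\eta$ and $\eta_1\le\pi\eta$. So $\chi^2(Q_0\|Q_1)$ is at most $C\pi\eta^4a^2$ for the self prior, and at most $C\pi\eta^4ab$ for the cross prior.

Since ${\rm KL}\le\chi^2$, (10) gives
$$
n(n\wedge m)\ge c\,\frac{d^2L}{h\,\varepsilon^4}\ge c\,\frac{kL}{\varepsilon^4}\cdot\frac{k}{N+m}.
$$
Together with (11), this is the second inequality in (2). Theorem 3 follows. ∎

### F.5 Proof of Corollary 1

The two least-called simulators receive at most $2N/M$ calls in total. Place an arbitrary $\varepsilon$-separated pair at these two indices, supported on one half of the alphabet. At the other indices, place $M-2$ known separated distributions supported on the other half, which exist by Appendix F.1.

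The known distributions can be simulated at no cost. The fixed design thus solves binary identification on $\lfloor k/2\rfloor$ symbols with budget $2N/M$. Theorem 3 for two hypotheses gives $2N/M\ge c\,\Phi(2,L)$. ∎
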